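# Exact Minimax Risk for Trend Estimation Under Long Memory Stable Errors With Given Codifference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a smooth trend whose errors form a stationary symmetric $\alpha$-stable process, $0<\alpha<2$, which need not be linear. Dependence is measured by the codifference. Its odd part, the analogue of the autocovariance, is assumed to behave like $\rho k^{-\gamma}$ with $0<\gamma<1$, and its even part to be at most $k^{-\gamma+o(1)}$. With these parameters and the scale known, we find the asymptotic minimax mean integrated squared error, constant included, for bounded periodic Sobolev balls and the worst such error process. It is Pinsker's risk for Gaussian errors with autocovariance $\rho k^{-\gamma}$, except that $\rho$ is multiplied by an explicit constant times $(\log n)^{1-2/\alpha}$. At equal dependence in this sense, infinite variance makes the trend easier to estimate. The upper bound uses the phase of a local empirical characteristic function. The lower bound uses a stable mixed moving average that conceals a Gaussian long memory process. For long memory linear errors with power-law coefficients, the new estimator has maximal mean squared error of smaller order than the local linear least absolute deviation estimator.

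*Keywords:* codifference, empirical characteristic function, Fisher information, heavy tail, least favourable process, long memory, Pinsker constant, stable process.

*Short title.* Minimax trend estimation with stable errors

## 1 Introduction and Models

The accuracy with which a trend can be recovered from a time series is governed by the dependence in the noise. Consider the model

$$Y_t=m(t/n)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $m$ has $s$ derivatives and $\{\varepsilon_t\}$ is stationary. When the variance is finite, the autocovariance determines the mean squared error of every linear smoother. Summable autocovariances give the order $n^{-2s/(2s+1)}$. Autocovariances of order $k^{-\gamma}$, $0<\gamma<1$, give $n^{-2s\gamma/(2s+\gamma)}$, and this is optimal for Gaussian errors; see Hall and Hart (1990) for $s=2$. The theorem of Pinsker (1980) supplies the exact constant in the corresponding Gaussian sequence model.

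Peng and Yao (2004) took up (1.1) with infinite variance. Their errors are

$$\varepsilon_t=\sum_{j\ge0}c_jZ_{t-j}, \tag{1.2}$$

with independent $Z_t$ satisfying $Ee^{i\theta Z_t}=e^{-|\theta|^\alpha}$. Building on Hsing (1999), Koul and Surgailis (2001) and Surgailis (2002), they found that the local least absolute deviation (LLAD) estimator keeps the classical rate when $\sum|c_j|^{\alpha/2}<\infty$. For more slowly decaying power-law coefficients they obtained slower rates and stable limits. Such results describe one estimator for one type of process. They leave open what replaces the autocovariance, and what heavy tails cost at a given level of dependence.

We answer these questions in the minimax sense. Throughout, $\{\varepsilon_t\}$ is a stationary process with symmetric $\alpha$-stable finite-dimensional distributions, $0<\alpha<2$, scaled so that $Ee^{i\theta\varepsilon_t}=e^{-|\theta|^\alpha}$. Write $\|X\|_\alpha^\alpha=-\log Ee^{iX}$ for a symmetric stable $X$. The codifference is $\tau(k)=2-\|\varepsilon_0-\varepsilon_k\|_\alpha^\alpha$ (Samorodnitsky and Taqqu 1994). We split it as $\tau=r+q$, where

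$$r(k)=\tfrac12\{\|\varepsilon_0+\varepsilon_k\|_\alpha^\alpha-\|\varepsilon_0-\varepsilon_k\|_\alpha^\alpha\},\qquad q(k)=2-\tfrac12\{\|\varepsilon_0+\varepsilon_k\|_\alpha^\alpha+\|\varepsilon_0-\varepsilon_k\|_\alpha^\alpha\}. \tag{1.3}$$

These parts are respectively odd and even in $\varepsilon_k$. At $\alpha=2$, $r$ is the autocovariance and $q=0$.

Suppose that $r(k)\sim\rho k^{-\gamma}$ with $0<\gamma<1$, and that $q(k)\le k^{-\gamma+o(1)}$. We show that the minimax risk over a bounded periodic Sobolev ball, for the worst such process, is given by the Gaussian formula with $\rho$ replaced by

$$\rho\Big\{\frac{s(1-\gamma)}{2s+\gamma}\log n\Big\}^{1-2/\alpha}.$$

The extra factor tends to zero for every $\alpha<2$.

Limit laws for other robust smoothers under heavy-tailed linear errors were obtained by Chan and Zhang (2009) and Honda (2013). Kokoszka and Taqqu (1995) computed the decay of the codifference for fractional ARIMA models. Pipiras, Taqqu and Abry (2007) and Makogin, Oesting, Rapp and Spodarev (2021) studied covariances of functions of stable processes.

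Two ideas used below come from work on independent data with mean-shift contamination. One is to read a location from the empirical characteristic function at a growing frequency. The other is to obtain lower bounds by matching characteristic functions on an interval. See Cai and Jin (2010), Kotekal and Gao (2024), who also find a logarithmic gain over the median, and Diakonikolas, Iakovidis, Kane and Liu (2026). Our passage from an information bound to the exact constant follows the blockwise method of Golubev and Nussbaum (1990). The main new ingredients are the least favourable stable process and the bound on its Fisher information in Lemma 3.6.

## 2 Estimators and Main Results

Fix an integer $s\ge1$ and $L,B>0$. Function norms are taken on $[0,1]$. Let $\mathcal W$ be the set of 1-periodic $m$ with $m^{(s-1)}$ absolutely continuous, $\|m^{(s)}\|_2\le L$ and $\|m\|_\infty\le B$. Let $\mathcal H$ be the subset on which $\|m^{(s)}\|_\infty\le L$. The long memory conditions are as follows.

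(C1) $r(k)\sim\rho k^{-\gamma}$ as $k\to\infty$, where $\rho>0$ and $0<\gamma<1$.

(C2) $q(k)=O(k^{-\gamma'})$ for every $\gamma'<\gamma$.

Put $c_\gamma=2\Gamma(1-\gamma)\sin(\pi\gamma/2)$, so that $|y|^{-\gamma}$ has Fourier transform $c_\gamma|v|^{\gamma-1}$. Define

$$u_n=\frac{s(1-\gamma)}{2s+\gamma}\log n,\qquad \rho_n=\rho\,u_n^{1-2/\alpha},$$

$$h_n=\Big\{\frac{s\,c_\gamma\rho_n\,n^{-\gamma}}{\pi(s+\gamma)(2s+\gamma)L^2}\Big\}^{1/(2s+\gamma)},\qquad R_n=\Big(1+\frac{2s}{\gamma}\Big)L^2h_n^{2s}. \tag{2.1}$$

Thus $R_n$ is a constant multiple of $\{n^\gamma(\log n)^{2/\alpha-1}\}^{-2s/(2s+\gamma)}$.

Given $\delta\in(0,1)$, take a kernel $K$ whose Fourier transform $\hat K(v)=\int K(y)e^{ivy}dy$ is even, smooth, compactly supported and equal to 1 near zero, with

$$(1-|v|^s)_+\le\hat K(v)\le1,\qquad \int_0^\infty\hat K(v)^2v^{\gamma-1}dv\le\frac{(1+\delta)\,2s^2}{\gamma(s+\gamma)(2s+\gamma)}. \tag{2.2}$$

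This is possible because $(1-|v|^s)_+$ gives equality with $\delta=0$. For $\omega,h>0$ let

$$T_{\omega,h}(x)=e^{\omega^\alpha}\sum_{t=1}^nK_t(x)e^{i\omega Y_t},\qquad K_t(x)=\frac1{nh}\sum_{l\in\mathbb Z}K\Big(\frac{x-t/n+l}{h}\Big).$$

The pilot estimator is $\tilde m_h=B\arg T_{1/B,h}$, with the argument in $(-\pi,\pi]$. For large $n$ put

$$\omega_n=(u_n-\sqrt{\log n})^{1/\alpha},\qquad \tilde h_n=h_n^{(2s+1)/(2s+2)},\qquad \tilde m=\tilde m_{\tilde h_n}.$$

Our estimator is

$$\hat m(x)=\tilde m(x)+\frac1{\omega_n}\operatorname{Im}\frac{e^{-i\omega_n\tilde m(x)}\,T_{\omega_n,h_n}(x)}{\max\{1,|T_{\omega_n,h_n}(x)|\}}. \tag{2.3}$$

**Theorem 2.1.** Fix $\alpha\in(0,2)$, $\gamma\in(0,1)$, $\rho>0$ and $\delta\in(0,1)$.

(i) For every error process satisfying (C1) and (C2),

$$\limsup_{n\to\infty}R_n^{-1}\sup_{m\in\mathcal W}E\|\hat m-m\|_2^2\le1+\delta,\qquad \sup_{m\in\mathcal H}\sup_xE\{\hat m(x)-m(x)\}^2=O(R_n).$$

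(ii) There is a mixing error process, satisfying (C1) and (C2) and not depending on $n$, for which

$$\liminf_{n\to\infty}R_n^{-1}\inf_{m^*}\sup_{m\in\mathcal W}E\|m^*-m\|_2^2\ge1-\delta$$

and, for each $x\in(0,1)$,

$$\liminf_{n\to\infty}R_n^{-1}\inf_{m^*}\sup_{m\in\mathcal H}E\{m^*(x)-m(x)\}^2>0.$$

The infima are over all estimators, including those that use the law of the errors.

(iii) If instead $\sum_k|\tau(k)|<\infty$, then $\tilde m_h$ with $h=n^{-1/(2s+1)}$ has integrated risk over $\mathcal W$, and pointwise risk over $\mathcal H$, of order at most $n^{-2s/(2s+1)}$.

The next theorem concerns the linear model. Let $K^*$ be a continuous symmetric density supported on $[-1,1]$. Fix $x\in(0,1)$ and put $z_t=(t/n-x)/h$. The LLAD estimator $\check m(x)$ is the intercept of a minimiser of $\sum_t|Y_t-a-bz_t|K^*(z_t)$. We truncate it to $[-B,B]$, which can only reduce its error.

**Theorem 2.2.** Let the errors follow (1.2) with $\sum|c_j|^\alpha=1$.

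(i) If $\sum|c_j|^{\alpha/2}<\infty$, then $\sum|\tau(k)|<\infty$.

(ii) If $c_j\sim b_0j^{-\beta}$ with $b_0\ne0$ and $1/\alpha<\beta<2/\alpha$, then (C1) and (C2) hold with $\gamma=\alpha\beta-1$.

(iii) Under the assumption of (ii), let $s=2$. For every bandwidth sequence with $h\to0$ and $nh\to\infty$,

$$\liminf_{n\to\infty}\,n^{4\gamma/(4+\gamma)}\sup_{m\in\mathcal H}E\{\check m(x)-m(x)\}^2>0.$$

Hence the maximal pointwise risk of $\check m$ exceeds that of $\hat m$ by a factor of order at least $(\log n)^{4(2/\alpha-1)/(4+\gamma)}$.

**Remark.** (i) The source of the gain is as follows. At long lags the variables $e^{\omega^\alpha}\sin(\omega\varepsilon_t)/\omega$ have covariance close to $\omega^{\alpha-2}r(k)$, which decreases in $\omega$ exactly when $\alpha<2$. The price is a short range variance of roughly $e^{2\omega^\alpha}$, and long memory leaves room to pay it. In effect, the Gaussian spectrum $f(\lambda)=c_\gamma\rho|\lambda|^{\gamma-1}$ is replaced by $f(\lambda)\{\tfrac12\log f(\lambda)\}^{1-2/\alpha}$.

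(ii) As $\delta$ is arbitrary, $R_n$ is the exact asymptotic risk for the worst error process. The process in Theorem 2.1(ii) is a mixed moving average. We claim no minimax lower bound for the subclass (1.2). The estimator uses $\alpha,\gamma,\rho,s,L,B$ and the scale, and we do not treat adaptation to them.

(iii) The rates in distribution that Peng and Yao (2004) give for $\check m$ are faster than $R_n^{1/2}$. There is no conflict with Theorem 2.2(iii), because rare large shocks dominate its mean squared error. The lower bounds of Theorem 2.1(ii) are not caused by rare events: their proof also applies to the loss truncated at a constant multiple of $R_n$.

## 3 Proofs

We write $C$ and $c$ for positive constants that do not depend on $n$, $m$ or $x$. For a frequency $\omega$ and a bandwidth $h$, put

$$u=\omega^\alpha,\qquad N=nh,\qquad \xi_t=e^{u+i\omega\varepsilon_t}-1,\qquad W_{\omega,h}(x)=e^{-i\omega m(x)}T_{\omega,h}(x)-1.$$

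Then $E\xi_t=0$ and

$$W_{\omega,h}(x)-EW_{\omega,h}(x)=\sum_tK_t(x)e^{i\omega\{m(t/n)-m(x)\}}\xi_t. \tag{3.1}$$

For $h=h_n$, definition (2.1) reads

$$\pi^{-1}c_\gamma\rho_nN^{-\gamma}=s^{-1}(s+\gamma)(2s+\gamma)L^2h^{2s}. \tag{3.2}$$

Since $(1-\gamma)\log(nh_n)=2u_n+O(\log\log n)$, both pairs $(\omega_n,h_n)$ and $(1/B,\tilde h_n)$ satisfy, for large $n$,

$$e^{2u}\le N^{1-\gamma}e^{-\sqrt{\log n}}. \tag{3.3}$$

Lemmas 3.1–3.3 serve the upper bound, Lemmas 3.4–3.6 the lower bound, and Lemma 3.7 the comparison with LLAD.

**Lemma 3.1.** For every error process,

$$E\xi_0\bar\xi_k=e^{u\tau(k)}-1,\qquad \Gamma_n(k):=E(\operatorname{Im}\xi_0\operatorname{Im}\xi_k)=e^{uq(k)}\sinh\{ur(k)\}. \tag{3.4}$$

Assume (C1) and (C2), and let $(\omega,h)$ be either of the two pairs above. If complex numbers $a_t$ satisfy $\max|a_t|\le A/N$ and $\sum|a_t|\le A$, then

$$E\Big|\sum a_t\xi_t\Big|^2\le A^2N^{-\gamma}n^{o(1)},\qquad E\Big|\sum a_t\operatorname{Im}\xi_t\Big|^2\le CA^2uN^{-\gamma}.$$

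*Proof.* By stability and (1.3), $E\cos\{\omega(\varepsilon_0\mp\varepsilon_k)\}=\exp[-u\{2-q(k)\mp r(k)\}]$. This gives (3.4).

Both covariances are at most $e^{2u}$ in modulus. Put $k_n=(\log n)^{3/\gamma}$. By (3.3), the lags $|k|\le k_n$ contribute at most $CA^2k_ne^{2u}/N=A^2o(N^{-\gamma})$ to either variance.

Uniformly in $|k|>k_n$ we have $u(|r(k)|+|q(k)|)\to0$. Hence on this range, for every $\gamma'<\gamma$,

$$\Gamma_n(k)=u\rho|k|^{-\gamma}\{1+o(1)\},\qquad |e^{u\tau(k)}-1|\le C_{\gamma'}u|k|^{-\gamma'}. \tag{3.5}$$

For $0<\gamma'\le\gamma$, splitting at $|t-t'|=N$ gives $\sum_{t\ne t'}|a_ta_{t'}||t-t'|^{-\gamma'}\le CA^2N^{-\gamma'}$. Both bounds follow. ∎

**Lemma 3.2.** Assume (C1) and (C2). Let $(\omega,h)=(\omega_n,h_n)$ and $X(x)=\sum_tK_t(x)\operatorname{Im}\xi_t$. Then

$$\omega^{-2}E\|X\|_2^2=\{1+o(1)\}\,\pi^{-1}c_\gamma\rho_nN^{-\gamma}\int_0^\infty\hat K(v)^2v^{\gamma-1}dv.$$

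*Proof.* With $K_2=K*K$, which is a Schwartz function,

$$E\|X\|_2^2=\frac1N\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\Gamma_n(k)\sum_{l\in\mathbb Z}K_2\Big(\frac{k+ln}N\Big).$$

The lags $|k|>n/2$ contribute $O(un^{-\gamma})$. For $|k|\le n/2$, the terms with $l\ne0$ are smaller than any power of $1/n$. The lags $|k|\le k_n$ contribute $o(N^{-\gamma})$. By (3.5), the remaining terms form a Riemann sum asymptotic to $u\rho N^{-\gamma}\int K_2(y)|y|^{-\gamma}dy$. Parseval's formula and $u\omega^{-2}\sim u_n^{1-2/\alpha}$ finish the proof. ∎

**Lemma 3.3.** Let $\omega>0$, $0<h\le1$, $m\in\mathcal W$, and $m_h(x)=\int K(y)m(x+hy)dy$. Then

$$\|EW_{\omega,h}\|_\infty\le C(1+\omega)(h^{1/2}+N^{-1}),$$

$$\|EW_{\omega,h}-i\omega(m_h-m)\|_2\le C(1+\omega)^{2s+1}(h^{s+1/2}+N^{-1}),\qquad \|m_h-m\|_2\le Lh^s.$$

For $m\in\mathcal H$ the last two bounds hold in the supremum norm, with $C$ in place of $L$.

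*Proof.* By periodicity, $\|m'\|_2\le L$, and the derivatives of $m$ of order below $s$ are uniformly bounded. Thus $d(x,v)=m(x+v)-m(x)$ satisfies $|d|\le C|v|^{1/2}$. A Riemann sum of mesh $1/n$ differs from its integral by at most $1/n$ times the total variation of the integrand. Therefore

$$EW_{\omega,h}(x)=\int K(y)\{e^{i\omega d(x,hy)}-1\}dy+O\{(1+\omega)/N\},$$

which proves the first bound.

Expand the exponential through degree $2s$. The remainder contributes $O(\omega^{2s+1}h^{s+1/2})$, and the linear term gives $i\omega(m_h-m)$. For the other terms write $d=P+R$, where $P$ is the Taylor polynomial of degree $s-1$ in $v$. It has no constant term, and $\|R(\cdot,v)\|_2\le L|v|^s$. All moments of $K$ of positive order vanish, so $\int K(y)P(x,hy)^jdy=0$. For $2\le j\le2s$,

$$|d^j-P^j|\le C|R|\,|v|^{1/2}(1+|v|)^C.$$

Hence $\|\int K(y)d(\cdot,hy)^jdy\|_2\le Ch^{s+1/2}$, and the second bound follows.

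The third bound follows from Parseval's identity and $|1-\hat K(v)|\le|v|^s$. For $m\in\mathcal H$, use $|R|\le L|v|^s$ throughout. ∎

We now construct the least favourable process. Fix a small $\eta>0$. Constants $C$ and $c$ may depend on $\eta$, but those implicit in $O(\eta)$ do not.

Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-1-\eta,1+\eta]$. Let $H$ be the real odd Schwartz function with $\hat H(\theta)=i\theta\varphi(\theta)$. For $|g|\le b$, let $\mu_{b,g}$ be the compound Poisson law with Lévy density $b|H|+gH\ge0$. Its characteristic function is

$$\exp\{-bA(\theta)+ig\theta\varphi(\theta)\},\qquad A(\theta)=\int(1-\cos\theta y)|H(y)|dy\le C\min(1,\theta^2). \tag{3.6}$$

At frequencies $|\theta|\le1$, a change in $g$ therefore acts exactly as a translation.

Let $\Pi(dz)=C_\alpha|z|^{-1-\alpha}dz$ be normalised by $\int(1-\cos z)\Pi(dz)=1$. Put

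$$I=\int z^2\varphi(z)^2\Pi(dz),\qquad I_0=\int_{|z|\le1}z^2\Pi(dz),$$

so that $I_0\le I\le(1+\eta)^2I_0$. For $0<a<a_0$, with $a_0$ small, define

$$v(a)=a^{3\gamma/2},\quad b(a)=v(a)^{1/2}\log\frac1a,\quad \ell(a)=\Big\lceil\frac1a\log\frac1a\Big\rceil,\quad D(a)=\frac{\rho\,a^{-1-\gamma/2}}{I\,\Gamma(\gamma)}.$$

Take a Poisson process of points $(a,j,z)\in(0,a_0)\times\mathbb Z\times\mathbb R$. Its intensity is the product of $D(a)\ell(a)^{-1}da$, counting measure and $\Pi$. Independently attach two sequences to each point.

- $G=(G_t)_{t\in\mathbb Z}$ is centred Gaussian with covariance $v(a)e^{-a|k|}$.
- Given $G$, the variables $V_t$ on the *lifetime* $j\le t<j+\ell(a)$ are independent with laws $\mu_{b(a),\chi(G_t)}$, where $\chi$ truncates to $[-b(a),b(a)]$. Outside the lifetime, $V_t=0$.

With an independent standard stable sequence $\{Z_t\}$ as in (1.2), set

$$\varepsilon_t=\sigma Z_t+\sum_{\text{points}}zV_t. \tag{3.7}$$

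The sum is the limit of the sums over $|z|>1/M$ as $M\to\infty$.

**Lemma 3.4.** For small $a_0$ there is $\sigma$ with $1-\eta\le\sigma^\alpha\le1$ such that (3.7) is a stationary, mixing, symmetric $\alpha$-stable process of unit scale satisfying (C1) and (C2).

*Proof.* On the lifetime, $P(V_t\ne0)$ and $E|V_t|^\alpha$ are at most $Cb(a)$. Also

$$\int_0^{a_0}D(a)b(a)da=C\int_0^{a_0}a^{-1+\gamma/4}\log(1/a)da\to0\qquad(a_0\to0).$$

So the truncated sums have finitely many nonzero terms. By the exponential formula for Poisson sums, their joint characteristic functions converge to

$$\exp\Big\{-\int\frac{D(a)}{\ell(a)}\sum_jE\Big|\sum_t\theta_tV_t\Big|^\alpha da\Big\}.$$

The increments in $M$ are independent, so the sums converge almost surely. The limit is a symmetric stable mixed moving average, and such processes are stationary and mixing (Surgailis, Rosiński, Mandrekar and Cambanis 1993). For small $a_0$, the $\alpha$th power of its scale is at most $\eta$. Choose $\sigma$ to make the total scale 1.

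Let $k\ge1$. The points whose lifetime contains both 0 and $k$ have intensity $D(a)\{1-k/\ell(a)\}_+da\,\Pi(dz)$. By (1.3) and the addition formula for cosines, $r(k)$ and $q(k)$ are the integrals against this measure of

$$E(\sin zV_0\sin zV_k)\quad\text{and}\quad E\{(1-\cos zV_0)(1-\cos zV_k)\}.$$

By (3.6),

$$E(\sin zV_t\mid G)=e^{-bA(z)}\sin\{\chi(G_t)z\varphi(z)\}=z\varphi(z)\{G_t+R_{a,z}(G_t)\}.$$

Here $R_{a,z}$ is odd, and $ER_{a,z}(G_0)^2=o\{v(a)\}$ as $a\to0$, uniformly in $z$. This holds because $b(a)\to0$, $b(a)^2/v(a)\to\infty$, and $\varphi$ has compact support.

By the Hermite expansion, centred functions of $G_0$ and of $G_k$ have correlation at most $e^{-ak}$ in modulus. Consequently

$$r(k)=\frac\rho{\Gamma(\gamma)}\int_0^{a_0}\{1+\vartheta(a,k)\}\Big(1-\frac k{\ell(a)}\Big)_+e^{-ak}a^{\gamma-1}da,$$

where $\vartheta$ is bounded and tends to 0 as $a\to0$, uniformly in $k$. Substitute $a=y/k$. Since $k/\ell(y/k)\to0$, dominated convergence gives (C1).

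Finally, (3.6) gives $E(1-\cos zV_t\mid G)\le Cb(a)\min(1,z^2)$. For large $k$, the inequality $\ell(a)>k$ forces $a\le Ck^{-1}\log k$. Thus

$$0\le q(k)\le C\int_{\ell(a)>k}a^{\gamma-1}\log^2(1/a)\,da=O\{k^{-\gamma}(\log k)^{2+\gamma}\},$$

which proves (C2). ∎

From now on $f$ denotes the density of $\sigma Z_0$. It satisfies $f(y)\ge c(1+|y|)^{-1-\alpha}$, and $J_0=\int(f')^2/f$ is finite (DuMouchel 1973). For $0<|z|\le1$ define $f_z$ by

$$\hat f_z(\theta)=i\theta e^{-\sigma^\alpha|\theta|^\alpha}\{1-\varphi(z\theta)\}.$$

This is the high frequency part of $-f'$.

**Lemma 3.5.** For every probability measure $\mu$ and $0<|z|\le1$,

$$\int\frac{(f'*\mu)^2}{f*\mu}\le J_0,\qquad \int\frac{(f_z*\mu)^2}{f*\mu}\le C\exp\{-2(1-2\eta)|z|^{-\alpha}\}.$$

*Proof.* The Cauchy–Schwarz inequality gives $(g*\mu)^2\le\{(g^2/f)*\mu\}(f*\mu)$, so we may take $\mu$ to be the unit mass at zero. The first bound is then immediate. For the second, Plancherel's theorem gives

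$$\int f_z^2/f\le C\int(1+y^4)f_z(y)^2dy\le C\int(|\hat f_z|^2+|\hat f_z''|^2).$$

The last integrand vanishes for $|\theta|\le1/|z|$. Elsewhere it is at most $C\theta^6e^{-2(1-\eta)|\theta|^\alpha}$. ∎

Let $p$ be the joint density of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ under (3.7). The Fisher information for a shift in the direction $w\in\mathbb R^n$ is $J(w)=\int(w\cdot\nabla p)^2/p$. Extend $w\ne0$ by zero to $\mathbb Z$, write $|w|$ for its Euclidean norm, and put

$$\lambda^2=|w|^{-2}\sum_t(w_t-w_{t-1})^2,\qquad F(\lambda)=c_\gamma\rho\,\lambda^{\gamma-1}\Big(\frac{1-\gamma}2\log\frac1\lambda\Big)^{1-2/\alpha}.$$

**Lemma 3.6.** For each $d>0$ there is $\lambda_0>0$, not depending on $n$, with the following property. If $\lambda\le\lambda_0$ and $w$ is supported in an interval of at most $d/\lambda$ integers, then

$$J(w)\le\{1+O(\eta)\}\,|w|^2/F(\lambda).$$

*Proof.* We construct a square integrable variable $S$ such that

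$$E\{w\cdot\nabla\psi(\varepsilon)\}=E\{\psi(\varepsilon)S\}\quad\text{for all }\psi\in C_c^\infty(\mathbb R^n). \tag{3.8}$$

Then $-(w\cdot\nabla p/p)(\varepsilon)=E(S\mid\varepsilon)$, and so $J(w)\le ES^2$. The idea is to transfer the shift $w$ to the hidden Gaussian sequences.

*Step 1: selecting points.* Define $\Omega$ by

$$2(1-2\eta)\Omega^\alpha=(1-\gamma)\log(1/\lambda).$$

Fix a small $\eta'>0$. Select the points with $\eta'\lambda\le a\le\lambda/\eta'$ and $\eta'\le\Omega|z|\le1$ whose lifetime contains the supporting interval of $w$. There are finitely many, and we index them by $\nu$. Put

$$F_\nu=\frac{v(a_\nu)(1-e^{-2a_\nu})}{(1-e^{-a_\nu})^2+e^{-a_\nu}\lambda^2},\qquad U=\sum_\nu z_\nu^2F_\nu.$$

As $\lambda\to0$, uniformly over the selected range, $F_\nu\sim2a_\nu v(a_\nu)/(a_\nu^2+\lambda^2)$ and $d/\lambda=o\{\ell(a_\nu)\}$. Hence

$$EU\sim\{1-(\eta')^{2-\alpha}\}I_0\Omega^{\alpha-2}\,\frac{\rho\lambda^{\gamma-1}}{I\,\Gamma(\gamma)}\int_{\eta'}^{1/\eta'}\frac{2y^\gamma}{1+y^2}dy.$$

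The same integral over $(0,\infty)$ equals $\pi/\cos(\pi\gamma/2)=c_\gamma\Gamma(\gamma)$. So we may fix $\eta'$ such that, for small $\lambda$,

$$EU\ge\{1-O(\eta)\}F(\lambda). \tag{3.9}$$

Each term of $U$ is at most $C\lambda^{\gamma/2}EU$, so $\operatorname{Var}U\le C\lambda^{\gamma/2}(EU)^2$. A Poisson sum of nonnegative terms satisfies $Ee^{-yU}\le\exp(-yEU+y^2\operatorname{Var}U/2)$ for $y\ge0$. Therefore

$$P\{U<(1-\eta)EU\}\le\exp(-c\lambda^{-\gamma/2}). \tag{3.10}$$

Let $\mathcal A$ be generated by all the points $(a,j,z)$ and by the sequences attached to the unselected ones. We arrange (3.8) conditionally on $\mathcal A$. On the event in (3.10), take $S=-\sum_tw_t(f'/f)(\sigma Z_t)$, whose conditional second moment is $J_0|w|^2$. Steps 2 and 3 treat the complementary event.

*Step 2: transferring the shift.* Given $\mathcal A$ and the selected Gaussian sequences $\mathbf G=(G^\nu)$, the $\varepsilon_t$ are independent. Their densities have the form $p_t=f*\mu_t$ for probability measures $\mu_t$. When $w_t\ne0$, (3.6) gives

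$$\hat p_t(\theta)=\exp\Big[-\sigma^\alpha|\theta|^\alpha+i\theta\zeta_t+\sum_\nu\{-b_\nu A(z_\nu\theta)+i\chi_\nu(G_t^\nu)z_\nu\theta\varphi(z_\nu\theta)\}\Big].$$

Here $b_\nu=b(a_\nu)$, and $\zeta_t$ is the contribution of the unselected points.

Put $\pi_\nu=z_\nu^2F_\nu/U$, so that $\sum\pi_\nu=1$. The Fourier transform of $-p_t'$ is $i\theta\hat p_t$. That of $z_\nu^{-1}\partial p_t/\partial G_t^\nu$ is $i\theta\hat p_t\,\varphi(z_\nu\theta)\mathbf 1\{|G_t^\nu|<b_\nu\}$. Thus, almost surely,

$$-p_t'=\sum_\nu\frac{\pi_\nu}{z_\nu}\frac{\partial p_t}{\partial G_t^\nu}+d_t,\qquad d_t=\sum_\nu\pi_\nu d_{t\nu}, \tag{3.11}$$

where $d_{t\nu}=f_{z_\nu}*\mu_t$ if $|G_t^\nu|<b_\nu$, and $d_{t\nu}=-f'*\mu_t$ otherwise. In particular $\int d_t=0$.

The function $\Psi(\mathbf G)=E\{\psi(\varepsilon)\mid\mathcal A,\mathbf G\}$ is bounded and depends on finitely many coordinates. By Fourier inversion it is Lipschitz. Integration by parts and (3.11) give

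$$E\{w\cdot\nabla\psi(\varepsilon)\mid\mathcal A,\mathbf G\}=\sum_\nu\frac{\pi_\nu}{z_\nu}\sum_tw_t\frac{\partial\Psi}{\partial G_t^\nu}+E\Big\{\psi(\varepsilon)\sum_tw_t\frac{d_t}{p_t}(\varepsilon_t)\,\Big|\,\mathcal A,\mathbf G\Big\}.$$

Each $G^\nu$ is a Gaussian autoregression of order one. Gaussian integration by parts in its innovations gives

$$E\Big(\sum_tw_t\frac{\partial\Psi}{\partial G_t^\nu}\,\Big|\,\mathcal A\Big)=E(\Psi\,\Xi_\nu\mid\mathcal A),\qquad \Xi_\nu=\frac{\sum_t(w_t-e^{-a_\nu}w_{t-1})(G_t^\nu-e^{-a_\nu}G_{t-1}^\nu)}{v(a_\nu)(1-e^{-2a_\nu})}.$$

Hence (3.8) holds with

$$S=\sum_\nu\frac{\pi_\nu}{z_\nu}\Xi_\nu+\sum_tw_t\frac{d_t}{p_t}(\varepsilon_t).$$

*Step 3: the second moment.* We have

$$\sum_t(w_t-e^{-a}w_{t-1})^2=|w|^2\{(1-e^{-a})^2+e^{-a}\lambda^2\}.$$

So, given $\mathcal A$, the $\Xi_\nu$ are independent and centred with variances $|w|^2/F_\nu$. The first sum in $S$ then has conditional variance $|w|^2/U$. Given $\mathcal A$ and $\mathbf G$, the terms of the second sum are independent and centred. Therefore

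$$E(S^2\mid\mathcal A)=\frac{|w|^2}U+\sum_tw_t^2\,E\Big(\int\frac{d_t^2}{p_t}\,\Big|\,\mathcal A\Big).$$

By convexity, Lemma 3.5 and the Gaussian tail bound, each expectation on the right is at most

$$Ce^{-2(1-2\eta)\Omega^\alpha}+2J_0\exp\{-\tfrac12\log^2(\eta'/\lambda)\}\le C\lambda^{1-\gamma}.$$

Because $\alpha<2$, this is $o\{1/F(\lambda)\}$. Together with (3.9) and (3.10), this gives the asserted bound on $ES^2$. ∎

**Lemma 3.7.** Under the assumptions of Theorem 2.2(iii), with $m=0$, we have $E\check m(x)^2\ge cN^{-\gamma}$ for large $n$.

*Proof.* Put $k_t=K^*(z_t)/\sum_{t'}K^*(z_{t'})$. There is $\kappa>0$ such that $\sum k_t|a+bz_t|\ge6\kappa(|a|+|b|)$ for all $a,b$ and all large $n$.

Suppose that, for some $y$, the indices with $|Y_t-y|>\kappa|y|$ have total weight at most $\kappa$. Write the fitted line as $y+a+bz$ and compare its criterion with that of the constant $y$. The triangle inequality gives

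$$0\ge(6\kappa-2\kappa)(|a|+|b|)-2\kappa|y|.$$

Thus $|a|\le|y|/2$, and the intercept has modulus at least $|y|/2$.

Let $t_0=\lfloor nx\rfloor$ and $\mathcal J=\{j:\Lambda N\le t_0-j\le2\Lambda N\}$. For a large fixed $\Lambda$ and large $n$, we have $|c_{t-j}/c_{t_0-j}-1|\le\kappa/2$ whenever $k_t>0$ and $j\in\mathcal J$. Choose $A$ with $P(|\varepsilon_0|>A)\le\kappa/4$. Put $y_j=c_{t_0-j}Z_j$ and $y_*=\max(2A/\kappa,2B)$. Then $P(|y_j|>y_*)\asymp N^{-\alpha\beta}$ on $\mathcal J$.

Let $E_j$ be the event that $j$ is the only index in $\mathcal J$ with $|y_j|>y_*$, and that

$$\sum_tk_t\mathbf 1\{|\varepsilon_t-c_{t-j}Z_j|>A\}\le\kappa.$$

Apart from $|y_j|>y_*$, these requirements are independent of $Z_j$. By Markov's inequality and a union bound, they hold with probability at least $3/4-O(N^{-\gamma})$. The $E_j$ are disjoint, so their union has probability at least $cN^{1-\alpha\beta}=cN^{-\gamma}$. On $E_j$ the preceding comparison applies with $y=y_j$, and gives $|\check m(x)|=B$. ∎

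**Proof of Theorem 2.1.** (i) Write $\omega=\omega_n$, $h=h_n$, $\tilde h=\tilde h_n$, $W=W_{\omega,h}$, $W_0=W_{1/B,\tilde h}$ and $\Delta=m-\tilde m$. If $|W_0|\le1/2$, then $\tilde m=m+B\arg(1+W_0)$, since $|m|\le B$. Also $\Delta$ is bounded. Therefore

$$|\Delta|\le C\min(1,|W_0|). \tag{3.12}$$

Define $W'$ by $1+W'=(1+W)/\max(1,|1+W|)$. Projection onto the unit disc is a contraction that fixes 1. Hence $|W'|\le\min(2,|W|)$, and clearly $|\operatorname{Im}W'|\le|\operatorname{Im}W|$. By (2.3),

$$\omega(\hat m-m)=(\sin\omega\Delta-\omega\Delta)+\cos(\omega\Delta)\operatorname{Im}W'+\sin(\omega\Delta)\operatorname{Re}W'.$$

Using (3.12), we obtain

$$|\hat m-m|\le\omega^{-1}|\operatorname{Im}W|+C\omega^2\{|EW_0|^3+|W_0-EW_0|+|EW_0||W|\}. \tag{3.13}$$

Measure random functions by the norm $(E\|\cdot\|_2^2)^{1/2}$. Call one negligible if its norm is $O(h^sn^{-c})$ for some $c>0$, uniformly over $\mathcal W$. Recall that $h^s=N^{-\gamma/2}n^{o(1)}$ and $\omega=n^{o(1)}$. Each term in the braces is negligible:

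- Lemma 3.3 gives $\|EW_0\|_\infty\le C\tilde h^{1/2}$ and $\|EW_0\|_2\le C\tilde h^s$. So $|EW_0|^3$ has norm at most $C\tilde h^{s+1}=Ch^{s+1/2}$.
- By (3.1) and Lemma 3.1, $W_0-EW_0$ has norm at most $(n\tilde h)^{-\gamma/2}n^{o(1)}$, and $\tilde h/h$ grows like a power of $n$.
- By Lemmas 3.1 and 3.3, $W$ has norm at most $h^sn^{o(1)}$, and it is multiplied by $|EW_0|\le C\tilde h^{1/2}$.

Next apply Lemma 3.1 to the weights $a_t=K_t(x)[e^{i\omega\{m(t/n)-m(x)\}}-1]$, for which we may take $A=C\omega h^{1/2}$. With (3.1) and Lemma 3.3, this shows that

$$\omega^{-1}\operatorname{Im}W=(m_h-m)+\omega^{-1}X+\text{a negligible term}.$$

As $X$ is centred, Lemmas 3.2 and 3.3, together with (2.2) and (3.2), yield

$$E\|\hat m-m\|_2^2\le\{1+(1+\delta)2s/\gamma+o(1)\}L^2h^{2s}\le\{1+\delta+o(1)\}R_n.$$

For $m\in\mathcal H$, repeat the argument with the norm $\sup_x(E|\cdot|^2)^{1/2}$. Use the supremum bounds of Lemma 3.3, and the last bound of Lemma 3.1 in place of Lemma 3.2.

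(ii) Take the process (3.7), and $h=h_n$. We use two published facts.

The first is the van Trees inequality (Gill and Levit 1995). Suppose that $\theta w+\varepsilon$ is observed, and that $\theta$ has a smooth compactly supported prior density with Fisher information $J_{\rm pr}$. Then every estimator of $\theta$ has Bayes mean squared error at least $1/\{J(w)+J_{\rm pr}\}$.

The second is the local cosine system (Coifman and Meyer 1991). There is a smooth $g$, supported in $[-1/2,3/2]$ and with $\int g^2=1$, such that the functions

$$g_{lk}(y)=\sqrt2\,g(y-l)\cos\{\pi(k+\tfrac12)(y-l)\},\qquad l\in\mathbb Z,\ k\ge0,$$

are orthonormal on $\mathbb R$.

For a large fixed $\Lambda$, put $e_{lk}(x)=(\Lambda h)^{-1/2}g_{lk}\{x/(\Lambda h)\}$ and $y_k=\pi(k+\frac12)/\Lambda$. Retain the indices with $\eta\le y_k<1$ and $1\le l\le M=\lfloor1/(\Lambda h)\rfloor-2$. These functions are supported in $(0,1)$, and we extend them periodically. By Leibniz's rule, $\Lambda$ can be chosen so that

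$$\big|\,\|e_{lk}^{(j)}\|_2^2\,(h/y_k)^{2j}-1\,\big|\le\eta,\qquad j\in\{1,s\}.$$

The vector $w_t=e_{lk}(t/n)$ has $|w|^2\sim n$ and $\lambda=\{1+O(\eta)\}y_k/N$. Its support contains at most $2\Lambda N+1$ integers. Lemma 3.6 therefore gives, for large $n$,

$$J(w)\le\{1+O(\eta)\}/\sigma_k^2,\qquad \sigma_k^2=c_\gamma\rho_nN^{-\gamma}h\,y_k^{\gamma-1}.$$

Choose a smooth, symmetric, compactly supported density with variance 1 and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do. Let $m=\sum\theta_{lk}e_{lk}$, where the $\theta_{lk}$ are independent and have this density rescaled to variance $(1-3\eta)\sigma_k^2(y_k^{-s}-1)$.

Given an estimator $m^*$, let $\theta^*_{lk}$ be $\int_0^1m^*e_{lk}$, truncated to the range of $\theta_{lk}$. By (3.2), $|\theta_{lk}|\le Ch^{s+1/2}$. With Bessel's inequality this gives

$$Q:=\sum_{l,k}(\theta_{lk}^*-\theta_{lk})^2\le\min\{\|m^*-m\|_2^2,\ CR_n\}.$$

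Apply the van Trees inequality to each coefficient, conditionally on the others. It gives

$$E(\theta_{lk}^*-\theta_{lk})^2\ge\{1-O(\eta)\}\sigma_k^2(1-y_k^s).$$

The sum over $k$ is a Riemann sum of mesh $\pi/\Lambda$. For large $\Lambda$ and then large $n$, (3.2) yields

$$EQ\ge\{1-O(\eta)\}\frac{c_\gamma\rho_nN^{-\gamma}}\pi\int_\eta^1y^{\gamma-1}(1-y^s)dy\ge\{1-O(\eta^\gamma)\}R_n.$$

It remains to check that the prior concentrates on $\mathcal W$. In the same way,

$$E\|m^{(s)}\|_2^2\le(1-3\eta)(1+\eta)^2\frac{c_\gamma\rho_nN^{-\gamma}}{\pi h^{2s}}\int_0^1y^{2s+\gamma-1}(y^{-s}-1)dy\le(1-\eta)L^2.$$

Under the prior, $\|m\|_\infty\le Ch^s$ and $\|m^{(s)}\|_\infty\le C$. Splitting $[0,1]$ into intervals of length $\Lambda h$ writes $\|m^{(s)}\|_2^2$ as a sum of $O(1/h)$ terms of size $O(h)$, with a bounded range of dependence. Its variance is thus $O(h)$, and $P(m\notin\mathcal W)\to0$. It follows that

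$$\sup_{m\in\mathcal W}E\|m^*-m\|_2^2\ge EQ-CR_nP(m\notin\mathcal W)\ge\{1-O(\eta^\gamma)-o(1)\}R_n.$$

Taking $\eta$ small proves the first assertion.

For the second, let $m(y)=\theta g_0\{(y-x)/h\}$ on $[0,1]$, where $g_0$ is a smooth compactly supported bump with $g_0(0)=1$. For large $n$ this lies in $\mathcal H$ when $|\theta|\le ch^s$. A prior on that interval can have information $O(h^{-2s})$. Here $|w|^2\asymp N$ and $\lambda\asymp1/N$, so Lemma 3.6 and (3.2) give $J(w)\le CN^\gamma/\rho_n\le Ch^{-2s}$. The van Trees inequality now gives a risk of at least $ch^{2s}$.

(iii) Bound (3.12) holds for $\tilde m_h$, with $W_0=W_{1/B,h}$. Lemma 3.3 bounds $EW_0$ by $C(h^s+N^{-1})$ in the relevant norm. By (3.1) and (3.4), the variance of $W_0(x)$ is at most $CN^{-1}\sum_k|\tau(k)|$. The result follows because $N^{-1}=h^{2s}$. ∎

**Proof of Theorem 2.2.** By homogeneity, $\big||a+b|^\alpha-|a|^\alpha-|b|^\alpha\big|\le C|ab|^{\alpha/2}$ for real $a,b$. Hence

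$$|r(k)|+|q(k)|\le C\sum_{j\ge0}|c_jc_{j+k}|^{\alpha/2}. \tag{3.14}$$

Summing over $k$ proves (i).

In (ii) we have $1/2<\alpha\beta/2<1$, so the right side of (3.14) is $O(k^{-\gamma})$. This gives (C2). Moreover

$$r(k)=\tfrac12\sum_{j\ge0}(|c_j+c_{j+k}|^\alpha-|c_j-c_{j+k}|^\alpha).$$

Put $j=\lfloor ky\rfloor$. Dominated convergence, with dominating function $C\{y(1+y)\}^{-\alpha\beta/2}$, gives (C1) with

$$\rho=\frac{|b_0|^\alpha}2\int_0^\infty\big[\{y^{-\beta}+(1+y)^{-\beta}\}^\alpha-\{y^{-\beta}-(1+y)^{-\beta}\}^\alpha\big]dy>0.$$

For (iii), suppose that the maximal risk is $o(n^{-4\gamma/(4+\gamma)})$ along a subsequence. By Lemma 3.7, along that subsequence $hn^{\gamma/(4+\gamma)}\to\infty$, that is, $N^{-\gamma}=o(h^4)$.

Choose $m\in\mathcal H$ with $m(y)=\kappa(y-x)^2$ near $x$, for some $\kappa>0$. Put

$$\delta_t=h^2(\kappa z_t^2-a-bz_t),\qquad g_t(y)=|y+\delta_t|-|y|.$$

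The LLAD coefficients divided by $h^2$ minimise the convex function

$$\Phi_n(a,b)=(Nh^4)^{-1}\sum_tK^*(z_t)g_t(\varepsilon_t).$$

Its mean tends to $p_0\int K^*(z)(\kappa z^2-a-bz)^2dz$, where $p_0>0$ is the marginal error density at zero.

To bound its variance, let $D_{tj}$ be the increment of $E\{g_t(\varepsilon_t)\mid Z_l,\ l\le j\}$ from $j-1$ to $j$. The function $g_t$ is monotone and bounded by $Ch^2$. Its convolution with a bounded density is therefore Lipschitz with constant $Ch^2$. With an independent copy $Z_j'$ of $Z_j$, it follows that

$$|D_{tj}|\le Ch^2E[\min\{1,|c_{t-j}(Z_j-Z_j')|\}\mid Z_j].$$

At the first nonzero coefficient there is no smoothing, but the inequality still holds because the conditional expectation is bounded below.

Now use orthogonality of martingale increments, the Cauchy–Schwarz inequality, and $E\min\{1,y^2(Z_j-Z_j')^2\}\le C|y|^\alpha$. They give

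$$|\operatorname{Cov}\{g_t(\varepsilon_t),g_{t+k}(\varepsilon_{t+k})\}|\le Ch^4\sum_j|c_jc_{j+k}|^{\alpha/2}\le Ch^4(1+k)^{-\gamma}.$$

Thus $\operatorname{Var}\Phi_n(a,b)\le CN^{-\gamma}h^{-4}\to0$.

Convex functions that converge pointwise in probability converge uniformly on compact sets in probability (Pollard 1991). The limit here has a unique minimiser, so $\check m(x)/h^2\to\kappa\int z^2K^*(z)dz>0$ in probability. The risk is then at least $ch^4$, which contradicts the supposition. The comparison with $\hat m$ follows from Theorem 2.1(i). ∎
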